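# Two-Sample Testing for Random Graphs with and without Vertex Correspondence: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

How many graphs does it take to tell a planted partition from an Erdős–Rényi graph? Dan (2026) showed that, at a small per-graph signal-to-noise ratio $t$, the answer is of order $t^{-3}$ when each graph has its own hidden partition and of order $t^{-1}$ when all graphs share one. We give a shorter proof of this theorem, with the same or better constants at every graph size. We regard the whole sample as one planted partition on a multigraph. Both lower bounds then follow from Parseval's identity and a sum over the cycles of that multigraph. Both tests count its shortest cycles, which are triangles in one case and pairs of parallel edges in the other, and a single covariance formula gives their variances. The argument also makes the comparison of the two rates uniform in the graph size and the edge density, and it gives the rate when only some vertices are aligned.

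## 1 Introduction

A weak community structure is easier to detect in a sample of networks when their vertices correspond. The main theorem of Dan (2026) measures this advantage by four finite-sample bounds: a lower and an upper bound on the number of graphs, with and without alignment. Its proof handles the two sampling schemes separately. It computes two second moments from independent copies of the partition, and two variances from expansions conditional on the partition.

In this paper, we obtain all four bounds from one fact. A product of centred edge variables has non-zero mean exactly when its edges meet every vertex an even number of times. This holds on any multigraph, so alignment only changes which cycles there are to count.

- **Sample complexity (Theorem 1).** We prove the whole theorem from two short lemmas, one for both lower bounds and one for both tests. The complete proof is in Appendices A.1 and A.2. It quotes only Parseval's identity and the inequalities of Cauchy–Schwarz and Chebyshev.
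- **Uniform constants (Corollary 1).** The ratio of the two sample sizes is of order $t^{-2}$ for every $n\ge3$ and every edge density. Dan's corollary assumes $n\ge n_0(\alpha,\beta,p)$.
- **Supplements (Propositions 1 and 2).** We recover the extra assertions in Dan's appendix version of the theorem, with a union bound in place of a central limit argument. We also treat partially aligned samples. Theorem 1 uses neither proposition.

The theorem is due to Dan, and we keep his bound on a sum over even edge sets by a product over cycles. Fourier expansions of likelihood ratios are standard (Hopkins and Steurer, 2017). Our contribution is the reduction of the four bounds to two statements about a multigraph. Section 4 lists the steps that this removes.

## 2 Setup

**The planted partition.** Fix $n\ge3$, $p\in(0,1)$ and $0<\delta\le\min\{p,1-p\}$, and let $P_0=\mathbb G(n,p)$. To sample from $P_\delta$, choose $\sigma\in\{\pm1\}^n$ uniformly and then choose the edges independently, with

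$$\mathbb P(A_{ij}=1\mid\sigma)=p+\delta\sigma_i\sigma_j. \tag{1}$$

Put $q=p(1-p)$, $\eta=\delta^2/q\le1$ and $t=n\eta$.

**Two-sample testing.** There are two independent samples, $G_1,\dots,G_m$ and $G'_1,\dots,G'_m$. The second has law $P_0^{\otimes m}$, and under the null so does the first. Under the *unaligned* alternative the first sample has law $P_\delta^{\otimes m}$. Under the *aligned* alternative its graphs are drawn independently from (1) given one common $\sigma$.

A test is a $[0,1]$-valued function of the data, and its *risk* is the sum of its two error probabilities. It has *errors $(\alpha,\beta)$* if its size is at most $\alpha$ and its power is at least $1-\beta$. We take $\alpha,\beta>0$, and $\alpha+\beta<1$ in lower bounds. A lower bound for these hypotheses also holds for any composite hypotheses that contain them.

**The sample as a multigraph.** Let $\Gamma=(V,E)$ be a finite multigraph without loops, carrying one bit $A_e$ on each edge. Under $\mathbb P_0$ the bits are independent $\mathrm{Bernoulli}(p)$. Under $\mathbb P_1$ we choose $\sigma\in\{\pm1\}^V$ uniformly and apply (1) independently to each edge. The first sample is exactly this model, on

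- $\Gamma_{\rm un}$, the disjoint union of $m$ copies of $K_n$, in the unaligned problem;
- $\Gamma_{\rm al}$, which is $K_n$ with each edge replaced by $m$ parallel edges, in the aligned problem.

A set $S\subseteq E$ is *even* if every vertex has even degree in $S$. A *cycle* is the edge set of a connected 2-regular subgraph. In particular, two parallel edges form a cycle of length two.

## 3 Sample complexity under an Erdős–Rényi null

Let $(n)_k=n!/(n-k)!$ and

$$g_n(x)=\sum_{k=3}^n\frac{(n)_k}{2k\,n^k}x^k,\qquad g(x)=\sum_{k\ge3}\frac{x^k}{2k},\qquad c_{\alpha\beta}=\log\bigl(1+4(1-\alpha-\beta)^2\bigr).$$

Term by term, $g_n(x)\le g(x)\le x^3/(6(1-x))$ on $[0,1)$. On this interval $x^2/4+g(x)=-\frac12\log(1-x)-\frac x2$ increases from $0$ to $\infty$. We write $x_{\alpha\beta}$ for the point where it equals $c_{\alpha\beta}$, so that $x_{0.05,0.5}\approx0.87$. Dan's explicit variance terms are

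$$\varepsilon_n=|1-2p|^3(\eta/q)^{3/2}+3\eta+3(n-2)\eta^2,\qquad \rho_m=1+\Bigl(2(m-1)+\frac{(1-2p)^2}{q}\Bigr)\eta .$$

They tend to $0$ and $1$ as $n\to\infty$ with $p$, $t$ and $m$ fixed.

**Theorem 1 (Unaligned and aligned sample complexity; Dan, 2026).**

**(i)** *Unaligned, lower bound.* For all $m\ge1$,

$$1+\chi^2\bigl(P_\delta^{\otimes m}\,\|\,P_0^{\otimes m}\bigr)=\Bigl(\sum_{S\subseteq E(K_n)\text{ even}}\eta^{|S|}\Bigr)^m\le e^{m g_n(t)},$$

and every test has risk at least $1-\frac12(e^{mg_n(t)}-1)^{1/2}$. Errors $(\alpha,\beta)$ force $m\ge c_{\alpha\beta}/g_n(t)$, which is at least $6(1-t)c_{\alpha\beta}/t^3$ when $t<1$.

**(ii)** *Unaligned, upper bound.* Let $T_p(G)=\sum_{i<j<k}(A_{ij}-p)(A_{jk}-p)(A_{ik}-p)$. Rejecting when

$$\Bigl|\sum_\ell T_p(G_\ell)-\sum_\ell T_p(G'_\ell)\Bigr|\ge\Bigl(2m\tbinom n3q^3/\alpha\Bigr)^{1/2}$$

gives size at most $\alpha$. It gives power at least $1-\beta$ provided that

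$$m\,t^3\,\frac{(n-1)(n-2)}{6n^2}\ge\Bigl(\sqrt{2/\alpha}+\sqrt{(2+\varepsilon_n)/\beta}\Bigr)^2 .$$

**(iii)** *Aligned.* Errors $(\alpha,\beta)$ are impossible when $mt<x_{\alpha\beta}$. For $m\ge2$, let $Q=\sum_{\ell<\ell'}\sum_{i<j}(A^\ell_{ij}-p)(A^{\ell'}_{ij}-p)$, where $A^\ell$ is the adjacency matrix of $G_\ell$. Rejecting when $|Q|\ge\bigl(\binom m2\binom n2q^2/\alpha\bigr)^{1/2}$ gives size at most $\alpha$. It gives power at least $1-\beta$ provided that

$$m(m-1)\,t^2\,\frac{n-1}{4n}\ge\Bigl(\sqrt{1/\alpha}+\sqrt{\rho_m/\beta}\Bigr)^2 .$$

Dan states the lower bound in (iii) under the condition $mt\operatorname{artanh}(\eta)/\eta<x_{\alpha\beta}$. The form above implies it, because $\operatorname{artanh}\eta\ge\eta$.

**Corollary 1.** Let $m^*_{\rm un}$ and $m^*_{\rm al}$ be the least values of $m$ that allow errors $(\alpha,\beta)$ in the two problems. Put $K=\sqrt{2/\alpha}+\sqrt{3/\beta}$, $K'=\sqrt{1/\alpha}+\sqrt{2/\beta}$, $a=27K^2$ and $b=4K'^2$. For all $n\ge3$, all $p$ and $0<t\le1/2$,

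$$\frac{3c_{\alpha\beta}}{t^3}\le m^*_{\rm un}\le1+\frac a{t^3},\qquad \frac{x_{\alpha\beta}}t\le m^*_{\rm al}\le2+\frac bt,$$

$$\frac{3c_{\alpha\beta}}{(1+b)\,t^2}\le\frac{m^*_{\rm un}}{m^*_{\rm al}}\le\frac{a+1/8}{x_{\alpha\beta}\,t^2}.$$

One may take $a=7K^2$ if $n\ge21$, and $b=3K'$ if $n\ge2+3K'$.

The last sentence recovers part (iv) of Dan's appendix version, whose $n_0$ is at least both of these thresholds.

**Proof idea.** The products $Y^S$ of standardized edge variables are orthonormal under the null. Under the alternative, $Y^S$ has mean $\eta^{|S|/2}$ if $S$ is even and mean zero otherwise. Parseval's identity turns $1+\chi^2$ into a sum over even sets. This sum is at most $e^\Lambda$, where $\Lambda$ is the sum of $\eta^{|C|}$ over all cycles $C$. A cycle has no even subsets besides the empty set and itself, so the same mean formula gives the covariance of any two cycles. What remains is the following count.

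| | $\Gamma_{\rm un}$ | $\Gamma_{\rm al}$ |
|---|---|---|
| Cycle sum $\Lambda$ | $m\,g_n(t)$ | $\binom m2\binom n2\eta^2+g_n(mt)$ |
| Length $k$ of a shortest cycle | $3$ | $2$ |
| Number $M$ of shortest cycles | $m\binom n3$ | $\binom m2\binom n2$ |
| Number $d$ of others that share an edge with a given one | $3(n-3)$ | $2(m-2)$ |
| Signed count of shortest cycles | $\sum_\ell T_p(G_\ell)$ | $Q$ |

**Exact forms of the divergence.** Dan's appendix adds a limit and an identity to the theorem. Write $Z_n(x)=\sum_{S\subseteq E(K_n)\text{ even}}x^{|S|}$ and $N=\binom n2$.

**Proposition 1 (Exact forms).**

**(i)** For $t<1$ we have $Z_n(t/n)\ge\bigl(1-\frac{t^6}{8n(1-t)^2}\bigr)e^{g_n(t)}$. Hence $Z_n(t/n)\to e^{g(t)}$ as $n\to\infty$.

**(ii)** Let $a_m$ and $b_m$ be the even and odd parts of the polynomial $(1+\eta)^m$, and let $u_m=nb_m/a_m=n\tanh(m\operatorname{artanh}\eta)$. Then $u_m\le mt$, and in the aligned problem

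$$1+\chi^2=a_m^N\,Z_n(b_m/a_m)\le\exp\Bigl(\tbinom m2N\eta^2+g_n(u_m)\Bigr).$$

**Partial alignment.** Dan leaves partially aligned samples outside his analysis. One version of that problem is simply a third multigraph.

**Proposition 2 (Partial alignment).** Let $3\le s\le n$ and $0<t\le1/2$. Suppose that the graphs of the first sample share $\sigma_1,\dots,\sigma_s$, and that each draws its other signs afresh. The least $m$ that allows errors $(\alpha,\beta)$ is of order $\min\{t^{-3},\,n/(st)\}$, with constants depending only on $(\alpha,\beta)$.

Thus alignment improves the rate once the aligned fraction $s/n$ is much larger than $t^2$.

## 4 Related work

The only earlier proof of Theorem 1 that we know is in Appendix A of Dan (2026). Our proof shares with it the decomposition of even sets into cycles and the uses of Cauchy–Schwarz and Chebyshev. The other steps change as follows, where the lemma numbers in the middle column are Dan's.

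| Step | Dan (2026) | This paper |
|---|---|---|
| Unaligned divergence | Tensorization, a second moment with two partitions, and an average over their product (A.1–A.3) | Parseval's identity |
| Aligned divergence | Another second moment, a count of matchings and a hyperbolic estimate (A.9) | The same lemma on another multigraph |
| Two variances | Expansions centred at $\sigma$, with the terms classified separately for each statistic (A.7, A.8, A.10) | One covariance formula |
| Limit in Proposition 1(i) | A Curie–Weiss representation, the central limit theorem and uniform integrability (A.6) | A union bound |

Sums over even subgraphs go back to van der Waerden (1941), and their decomposition into cycles to Veblen (1912). Aizenman et al. (1987) use cycle expansions for the Sherrington–Kirkpatrick model. For block models, the second moment for one graph is due to Mossel et al. (2015) and Banerjee (2018), and Ghoshdastidar et al. (2017) use the planted partition in a two-sample lower bound. Signed triangles were introduced by Bubeck et al. (2016).

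Fourier coefficients of block models are computed by Hopkins and Steurer (2017) and by Bangachev and Bresler (2025), who note the role of even degrees. Lei et al. (2023) use the basis indexed by vertex pairs and layers for a low-degree bound. Expanding the squared variables on the common edges of two subgraphs is also a standard device, used for example by Carpentier et al. (2025).

Abbe and Boix-Adserà (2020) study hidden signs observed along the edges of a general graph. Chatterjee et al. (2022) find the sharp aligned threshold for sparse graphs. Gong et al. (2026) count cycles whose edges come from different layers, for a bounded number of layers with correlated partitions. Their model is a different interpolation between aligned and unaligned samples from the one in Proposition 2.

## 5 Discussion and limitations

The proof explains both exponents through the shortest cycles of the sample. A count of $M$ cycles of length $k$ has squared signal-to-noise ratio $M\eta^k$. Without alignment this is about $mt^3/6$. Alignment creates cycles of length two, whose number is quadratic in $m$, and the ratio becomes about $m^2t^2/4$.

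**Limitations.** The mean formula uses independent uniform signs and a constant null. As in the original theorem, the tests know $p$, and the constants are not sharp. We do not revisit Dan's separate results on unknown $p$, sign cancellation, tree statistics, non-constant nulls or calibration.

## A Proofs

Appendices A.1 and A.2 prove Theorem 1. The later subsections prove the corollary and the two propositions.

**Conventions.** We work with the laws $\mathbb P_0$ and $\mathbb P_1$ of Section 2 on a multigraph $\Gamma=(V,E)$. Put

$$Y_e=\frac{A_e-p}{\sqrt q},\qquad Y^S=\prod_{e\in S}Y_e,\qquad \gamma=\frac{1-2p}{\sqrt q},\qquad \lambda=\gamma\sqrt\eta .$$

Since $A_e^2=A_e$, we have $Y_e^2=1+\gamma Y_e$.

### A.1 Preliminaries

Under $\mathbb P_0$ the $Y_e$ are independent with mean $0$ and variance $1$, so the $2^{|E|}$ functions $Y^S$ form an orthonormal basis of $L^2(\mathbb P_0)$. Under $\mathbb P_1$, conditional independence gives $\mathbb E_1[Y^S\mid\sigma]=\eta^{|S|/2}\prod_v\sigma_v^{\deg_S(v)}$. Averaging over $\sigma$,

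$$\mathbb E_1Y^S=\eta^{|S|/2}\,\mathbf 1\{S\text{ is even}\}. \tag{2}$$

**Lemma A.1 (All cycles).** Let $\Lambda=\sum_C\eta^{|C|}$, summed over the cycles of $\Gamma$. Then

$$1+\chi^2(\mathbb P_1\|\mathbb P_0)=\sum_{S\text{ even}}\eta^{|S|}\le e^\Lambda .$$

Every test has risk at least $1-\frac12(e^\Lambda-1)^{1/2}$, so errors $(\alpha,\beta)$ force $\Lambda\ge c_{\alpha\beta}$.

*Proof.* The coefficient of $Y^S$ in $L=d\mathbb P_1/d\mathbb P_0$ is $\mathbb E_0[LY^S]=\mathbb E_1Y^S$. By (2), the equality is Parseval's identity for $L$.

A non-empty even set has no vertex of degree one, so it contains a cycle, and deleting that cycle leaves an even set. Every even set is therefore a disjoint union of cycles. It thus has its own term in the expansion of $\prod_C(1+\eta^{|C|})$, and this product is at most $e^\Lambda$.

The second sample is independent of the first and has the same law under both hypotheses, so we may average it out of a test $\psi$. Then Cauchy–Schwarz gives

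$$1-\text{risk}=\mathbb E_0\bigl[(L-1)(\psi-\tfrac12)\bigr]\le\tfrac12\,\chi^2(\mathbb P_1\|\mathbb P_0)^{1/2}.\qquad\square$$

**Lemma A.2 (Short cycles).** Consider a family of $M\ge1$ cycles of length $k$. Suppose that each shares exactly one edge with $d$ of the others and no edge with the rest. Let $X$ be the sum of $Y^C$ over the family. Then $\mathbb E_0X=0$, $\operatorname{Var}_0X=M$, $\mathbb E_1X=M\eta^{k/2}$ and $\operatorname{Var}_1X=rM$, where

$$r=1-\eta^k+\lambda^k+d\,\eta^{k-1}(1-\eta). \tag{3}$$

Let $D_1=X$ and $D_2=X-X'$, where $X'$ is the same count on an independent null sample. For $j\in\{1,2\}$, rejecting when $|D_j|\ge\sqrt{jM/\alpha}$ gives size at most $\alpha$. It gives power at least $1-\beta$ provided that

$$M\eta^k\ge\Bigl(\sqrt{j/\alpha}+\sqrt{(r+j-1)/\beta}\Bigr)^2. \tag{4}$$

*Proof.* Orthonormality and (2) give the first three moments. For two cycles of the family, the relation $Y_e^2=1+\gamma Y_e$ gives

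$$Y^CY^{C'}=\sum_{R\subseteq C\cap C'}\gamma^{|R|}\,Y^{(C\triangle C')\cup R}.$$

The set $C\triangle C'$ is even and disjoint from $R$, so by (2) only even $R$ contribute to the mean. The even subsets of $C$ are $\emptyset$ and $C$, and $R=C$ occurs only if $C=C'$. Hence

$$\operatorname{Cov}_1(Y^C,Y^{C'})=\eta^{\,k-|C\cap C'|}-\eta^k+\lambda^k\,\mathbf 1\{C=C'\}.$$

Summing over $C'$ gives (3).

Under the null, $D_j$ has mean $0$ and variance $jM$. Under the alternative it has mean $M\eta^{k/2}$ and variance $v=(r+j-1)M$, and by (4) acceptance implies $D_j<M\eta^{k/2}-\sqrt{v/\beta}$. Chebyshev's inequality bounds both errors. $\square$

### A.2 Theorem 1: sample complexity

There are $(n)_k/(2k)$ cycles of length $k\ge3$ in $K_n$, so its cycle sum is $g_n(t)$.

**Proof of (i).** An even set of $\Gamma_{\rm un}$ is a choice of an even set in each of the $m$ components, and $\Lambda=mg_n(t)$. Apply Lemma A.1, and use $g_n(t)\le t^3/(6(1-t))$ when $t<1$. $\square$

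**Proof of (ii).** Apply Lemma A.2 with $j=2$ to the $M=m\binom n3$ triangles of $\Gamma_{\rm un}$. Each edge of a triangle lies in $n-3$ other triangles, so $d=3(n-3)$. The statistic in (ii) is $q^{3/2}D_2$, and

$$M\eta^3=m\,t^3\,\frac{(n-1)(n-2)}{6n^2},\qquad r\le1+|\lambda|^3+3(n-3)\eta^2\le1+\varepsilon_n.\qquad\square$$

**Proof of (iii).** The multigraph $\Gamma_{\rm al}$ has $M=\binom m2\binom n2$ cycles of length two. Its longer cycles arise from those of $K_n$ by choosing one of the $m$ copies of each edge. Therefore

$$\Lambda=M\eta^2+g_n(mt),\qquad M\eta^2=m(m-1)\,t^2\,\frac{n-1}{4n}.$$

If $mt<x_{\alpha\beta}$, then $\Lambda\le(mt)^2/4+g(mt)<c_{\alpha\beta}$, and Lemma A.1 excludes errors $(\alpha,\beta)$.

For the test, apply Lemma A.2 with $j=1$ to the cycles of length two. Each edge of such a cycle lies in $m-2$ others, so $d=2(m-2)$. Here $Q=qD_1$ and $r\le1+\lambda^2+2(m-2)\eta\le\rho_m$. $\square$

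*Remark (Exact moments).* For one graph, the computation above gives $\mathbb E[T_p\mid\sigma]=\binom n3\delta^3$ and

$$\operatorname{Var}_\delta T_p=\tbinom n3q^3\bigl(1-\eta^3+\lambda^3+3(n-3)\eta^2(1-\eta)\bigr).$$

This equals the exact variance in Dan's appendix version of (ii), because $(1-\eta)^3+3\eta(1-\eta)=1-\eta^3$.

### A.3 Corollary 1: the ratio of sample sizes

The lower bounds on $m^*_{\rm un}$ and $m^*_{\rm al}$ come from Theorem 1(i) and (iii). For the upper bounds, note that $q(1-\eta\pm\lambda)=(p\pm\delta)(1-p\mp\delta)\ge0$. So $|\lambda|\le1-\eta$ for every $p$.

*Triangles.* We have $d\eta^2\le3t\eta\le3\eta$, so (3) gives $r\le1+(1-\eta)^3+3\eta(1-\eta)\le2$. Hence (4) holds once

$$mt^3\ge\frac{6n^2}{(n-1)(n-2)}\,K^2 .$$

The fraction is at most $27$ for $n\ge3$ and at most $7$ for $n\ge21$.

*Cycles of length two.* Put $u=(m-1)t$. Then $r\le2(1+u/n)$ and $M\eta^2\ge u^2(n-1)/(4n)$. Hence (4) holds once

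$$\frac{(n-1)\,u^2}{n+u}\ge4K'^2 .$$

The left side increases with $u$. The inequality holds at $u=4K'^2\ge4$, since then $(n-1)u\ge n+u$. At $u=3K'$ it reads $5n\ge9+12K'$, which is true for $n\ge2+3K'$. In either case $m=\lceil1+b/t\rceil$ suffices.

*Ratio.* Divide the bounds, using $1\le1/(8t^3)$ and $2\le1/t$. $\square$

### A.4 Proposition 1: exact forms

**Proof of (i).** Take $\Gamma=K_n$, so that $\Lambda=g_n(t)$, and expand

$$e^\Lambda=\sum_{j\ge0}\frac1{j!}\sum_{C_1,\dots,C_j}\eta^{|C_1|+\dots+|C_j|}.$$

A tuple of pairwise vertex-disjoint cycles is determined up to order by its union, which is even. These tuples contribute at most $Z_n(\eta)$.

Every other tuple has two entries that pass through a common vertex. The cycles through a given vertex have total weight at most

$$w=\tfrac12\sum_{k\ge3}n^{k-1}\eta^k=\frac{t^3}{2n(1-t)}.$$

So these tuples contribute at most $\sum_{j\ge2}\frac1{j!}\binom j2\,nw^2\Lambda^{j-2}=\frac12nw^2e^\Lambda$, which proves the inequality. The limit follows from the upper bound in Lemma A.1, since $g_n(t)\to g(t)$ by dominated convergence. $\square$

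**Proof of (ii).** In a bundle of $m$ parallel edges, the subsets of even size have total weight $a_m$ and those of odd size have total weight $b_m$. Each odd subset is an even subset plus one edge, so $b_m\le m\eta\,a_m$ and $u_m\le mt$.

An edge set of $\Gamma_{\rm al}$ is even exactly when the bundles that it meets an odd number of times form an even set of $K_n$. Grouping the terms of Lemma A.1 by this set gives the identity.

The bound on the sum over even sets in Lemma A.1 holds for any non-negative edge weight. On one bundle it gives $a_m\le\exp(\binom m2\eta^2)$. On $K_n$ with weight $b_m/a_m$ it gives $Z_n(b_m/a_m)\le e^{g_n(u_m)}$. $\square$

### A.5 Proposition 2: partial alignment

Here $\Gamma$ consists of $m$ copies of $K_n$ glued along the $s$ shared vertices, with all parallel edges kept.

*Lower bound.* A cycle with at most one shared vertex lies in a single copy. Such cycles have total weight at most $mg(t)\le mt^3/3$.

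A cycle with $j\ge2$ shared vertices splits at those vertices into $j$ paths, each inside a single copy. The paths of this kind between two given vertices have total weight at most $m\sum_{i\ge0}n^i\eta^{i+1}\le2m\eta$. There are at most $s^j$ sequences of shared vertices. With $y=2ms\eta=2mst/n$, we get

$$\Lambda\le\frac{mt^3}3+\sum_{j\ge2}y^j .$$

The last sum is at most $2y^2$ when $y\le1/2$. By Lemma A.1, errors $(\alpha,\beta)$ therefore force $mt^3\ge\frac32c_{\alpha\beta}$ or $y\ge\frac12\min\{1,\sqrt{c_{\alpha\beta}}\}$.

*Upper bound.* The triangles that lie inside single copies have the same $k$, $M$ and $d$ as in $\Gamma_{\rm un}$. By Appendix A.3, at most $1+27K^2/t^3$ graphs are needed. The subgraphs on the shared vertices form an aligned sample with $s$ vertices and signal-to-noise ratio $st/n$. By Corollary 1, at most $2+4K'^2n/(st)$ graphs are needed. Both $t^{-3}$ and $n/(st)$ are at least $2$, so the additive constants can be absorbed. $\square$
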